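# A short proof of the Donsker theorem for the Lévy measure under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vetter (2013) proved a functional central limit theorem for a pre-averaging estimator of the Lévy distribution function. It concerns a Lévy process with positive jumps, whose Lévy density and its derivative are bounded outside each neighbourhood of the origin. The process is observed at high frequency over a growing horizon, with centred i.i.d. noise having all moments. We give a short proof of this theorem. One Taylor expansion handles the noise together with the Brownian part and the small jumps, and the estimator is then represented, exactly in law, as a time-changed Poisson process. The sampling condition becomes weaker as well: for $n$ observations at distance $\Delta_n$ and suitable windows, $n\Delta_n^{5/3}\to0$ suffices, whereas the original condition forces $n\Delta_n^{3/2}\to0$.

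*Keywords:* Lévy process, microstructure noise, Poisson process, pre-averaging, weak convergence.

*AMS subject classifications:* primary 60F17, 60G51; secondary 62M09.

## 1 Introduction

Let $X$ be a real Lévy process with arbitrary drift and Brownian part, whose Lévy measure $\nu$ is concentrated on $(0,\infty)$. The quantity to be estimated is the Lévy distribution function

$$U(y)=\nu([y,\infty)),\quad y>0,\qquad U(\infty)=0.$$

The data are

$$Z_{i\Delta_n}=X_{i\Delta_n}+V_{i\Delta_n},\qquad i=0,\dots,n,$$

where $\Delta_n\to0$ and $k_n=n\Delta_n\to\infty$. The noise variables $V_{i\Delta_n}$ are i.i.d. and independent of $X$. Their law is fixed, centred and has finite moments of every order.

Without noise, $U$ can be estimated by counting large increments. Donsker theorems for this estimator, with rate $\sqrt{k_n}$, are due to Bücher and Vetter (2013) and Nickl et al. (2016). For noisy data, Vetter (2013) modified the pre-averaging method of Jacod et al. (2009). His main result, Theorem 3.4, states that under regularity and sampling conditions the new estimator has the same rate and the same Gaussian limit as in the noise-free case.

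Vetter's proof, the only one known to us, has three stages. First, the tail of the pre-averaged latent process is expanded, using a tail inequality and a generator expansion from Figueroa-López and Houdré (2009). Second, the noisy and the latent counting processes are shown to be uniformly close, by a limit theorem for manageable arrays. Third, six conditions of a central limit theorem for function classes depending on $n$ are verified. The two limit theorems are Theorems 11.16 and 11.20 in Kosorok (2008).

The proof below rests on two observations.

* The noisy block statistics are themselves i.i.d., so only their common tail matters. In this tail the noise is just one more summand of a small remainder. The second stage therefore disappears, and the first reduces to Doob's inequality, the strong Markov property and Taylor's formula.
* A process that counts i.i.d. exceedances has the law of a Poisson process run with a random clock. The third stage then reduces to Donsker's theorem for the Poisson process, and no entropy or VC argument is needed.

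The individual devices are classical. Conditioning on the number of large jumps is used by Rüschendorf and Woerner (2002) and Figueroa-López and Houdré (2009), and in a generator-free form by Duval and Mariucci (2020). The distinction between jumps in the middle and at the ends of a block is Vetter's. Our use of the strong Markov property comes from the usual proof that Lévy processes with bounded jumps have all moments (Protter, 2004, Chapter I). The passage from empirical processes to Poisson arrival times can be found in Breiman (1968, Chapter 13), and Brownian limits for rare exceedances are familiar from tail empirical processes (Mason, 1988). Our contribution is to apply these devices directly to the noisy blocks.

Section 2 recalls the estimator. Section 3 contains the proof and some remarks on its assumptions.

## 2 The pre-averaging estimator

Choose integers $m_n$ and $l_n$ with

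$$m_n\sim c_1\Delta_n^{-a},\qquad l_n\sim c_2\Delta_n^{-b},\qquad c_1,c_2>0,\quad 0<a<b<1. \tag{2.1}$$

Then the block length $h_n=l_n\Delta_n$ tends to zero. We take $n$ so large that $l_n>2m_n$ and $h_n\le1$. For a process $Y$, Vetter's pre-averaged increment is

$$\overline Y^n_i=\sum_{j=1}^{l_n}\min\Big\{\frac j{m_n},\,1,\,\frac{l_n-j}{m_n}\Big\}\big(Y_{(i+j)\Delta_n}-Y_{(i+j-1)\Delta_n}\big).$$

Summation by parts turns it into an average of $m_n$ long increments:

$$\overline Y^n_i=\frac1{m_n}\sum_{j=0}^{m_n-1}\big(Y_{(i+l_n-m_n+j)\Delta_n}-Y_{(i+j)\Delta_n}\big). \tag{2.2}$$

With $N_n=\lfloor n/l_n\rfloor$, the estimator is

$$\overline U^Z_n(y)=\frac1{k_n}\sum_{i=0}^{N_n-1}1_{\{\overline Z^n_{il_n}\ge y\}}.$$

By (2.2), $\overline Z^n_{il_n}$ depends only on the increments of $X$ within $[ih_n,(i+1)h_n]$ and on the $V_{j\Delta_n}$ with $il_n\le j<(i+1)l_n$. Hence these variables are i.i.d. We denote their tail by

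$$p_n(y)=P(\overline Z^n_0\ge y).$$

## 3 The asymptotic theory

We work under Vetter's condition on the Lévy measure.

**Assumption 3.1** *The measure $\nu$ is concentrated on $(0,\infty)$, where it has a positive, differentiable density $s$ with $\sup_{u>\eta}(s(u)+|s'(u)|)<\infty$ for every $\eta>0$.*

In the proofs we drop the index $n$ from $\Delta_n,h_n,k_n,l_n,m_n,N_n$ and write $\overline Y$ for $\overline Y^n_0$. The letter $K$ denotes varying constants that depend on neither $n$ nor $y$.

**Lemma 3.2** *Let Assumption 3.1 and (2.1) hold, and fix $\delta>0$. Then, for all large $n$,*

$$\sup_{y\ge\delta}\Big|\frac{p_n(y)}{h_n}-U(y)\Big|\le K\Big(h_n+\frac{m_n}{l_n}+\frac1{m_n}\Big).$$

**Proof.** Put $\varepsilon=\delta/7$ and $\lambda=U(\varepsilon)$. Write $X=J+M$, where $J$ sums the jumps larger than $\varepsilon$. By the Lévy–Itô decomposition, $J$ is a compound Poisson process of rate $\lambda$, and $M$ is an independent square integrable Lévy process with jumps bounded by $\varepsilon$. Thus $\overline Z=\overline J+R$, where $R=\overline M+\overline V$ is independent of $J$. We first show that

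$$|\mathbb E[R]|\le Kh,\qquad \mathbb E[R^2]\le K(h+1/m),\qquad P(R\ge\delta)\le Kh^2. \tag{3.1}$$

Let $M^*=\sup_{t\le h}|M_t|$. By (2.2), $|\overline M|\le2M^*$ and $|\mathbb E[\overline M]|\le Kh$. Doob's inequality for the martingale $M_t-t\,\mathbb E[M_1]$ gives $\mathbb E[(M^*)^2]\le Kh$. Next, $m\overline V$ is a sum of $2m$ independent centred variables. When its $2r$-th power is expanded, only the $O(m^r)$ products in which no variable occurs exactly once can have non-zero mean. So $\mathbb E[\overline V^{2r}]\le K_rm^{-r}$ for each integer $r\ge1$. The first two bounds in (3.1) follow.

When $|M|$ first exceeds $\varepsilon$, it is at most $2\varepsilon$. To exceed $3\varepsilon$ by time $h$, the process must then move by more than $\varepsilon$ once more, within time $h$. The strong Markov property therefore gives $P(M^*>3\varepsilon)\le P(M^*>\varepsilon)^2$. Choosing $r$ with $ar\ge2(1-b)$, we obtain from Markov's inequality and (2.1) that

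$$P(R\ge7\varepsilon)\le P(M^*>\varepsilon)^2+P(\overline V\ge\varepsilon)\le K(h^2+m^{-r})\le Kh^2.$$

This proves (3.1).

Now fix a finite $y\ge\delta$. Let $\xi$ be the size of the first jump of $J$, which is independent of $R$ and of the jump times, and put $q=P(\xi+R\ge y)$. Let $A$ be the event that $J$ jumps exactly once in $(0,h]$, and does so in $(m\Delta,h-m\Delta]$, so that $P(A)=\lambda(h-2m\Delta)e^{-\lambda h}$.

On $A$, every increment in (2.2) contains the jump, so $\overline Z=\xi+R$. If $J$ does not jump in $(0,h]$, then $\overline Z=R$. All other cases together have probability at most $\lambda h-P(A)$. Hence

$$P(A)\,q\le p_n(y)\le P(A)\,q+P(R\ge\delta)+\lambda h-P(A).$$

Since $0\le\lambda h-P(A)\le\lambda^2h^2+2\lambda m\Delta$, the last bound in (3.1) gives

$$|p_n(y)/h-\lambda q|\le K(h+m/l). \tag{3.2}$$

Finally, $\lambda q=\mathbb E[U((y-R)\vee\varepsilon)]$, and

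$$\big|U((y-x)\vee\varepsilon)-U(y)-x\,s(y)\big|\le Kx^2\qquad\text{for all }x\in\mathbb R.$$

For $|x|\le\varepsilon$ this is Taylor's formula, since $U'=-s$ and $s'$ is bounded on $[6\varepsilon,\infty)$. For $|x|>\varepsilon$ the left side is at most $\lambda+|x|s(y)\le Kx^2$. Setting $x=R$ and taking expectations, we obtain $|\lambda q-U(y)|\le K(h+1/m)$ from (3.1). Together with (3.2), this is the claim. □

We turn to the process

$$\overline\alpha_n(y)=\sqrt{k_n}\big(\overline U^Z_n(y)-U(y)\big).$$

Let $T_j=[1/j,\infty]$. Denote by $\mathcal B_\infty(0,\infty]$ the space of real functions on $(0,\infty]$ that are bounded on every $T_j$, with the metric $d(f,g)=\sum_{j\ge1}2^{-j}(\sup_{T_j}|f-g|\wedge1)$. Put $\rho(x,y)=|U(x)-U(y)|^{1/2}$, for which each $T_j$ is totally bounded. We use three textbook facts.

**(a)** If $S_1<S_2<\dots$ are the jump times of a standard Poisson process, then $(S_i/S_{N+1})_{i\le N}$ is distributed as the order statistics of $N$ independent uniform variables on $[0,1]$ (Breiman, 1968, Chapter 13).

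**(b)** On a suitable probability space there are standard Poisson processes $\Pi_n$ and a standard Brownian motion $W$ such that $W_n(t)=(\Pi_n(k_nt)-k_nt)/\sqrt{k_n}$ converges to $W(t)$ in probability, uniformly on compact intervals. This is Donsker's theorem combined with Skorokhod's representation; see also Kallenberg (2002, Theorem 15.17).

**(c)** Processes $\alpha_n$ converge weakly in $(\mathcal B_\infty(0,\infty],d)$ to a tight limit if their finite dimensional distributions converge to those of the limit and, for all $j$ and $\zeta>0$,

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{x,y\in T_j,\ \rho(x,y)<\eta}|\alpha_n(x)-\alpha_n(y)|>\zeta\Big)=0,$$

where $P^*$ is outer probability (van der Vaart and Wellner, 1996, Theorems 1.5.4, 1.5.7 and 1.6.1).

**Theorem 3.3** *In the model of Section 1, let Assumption 3.1 and (2.1) hold, and suppose that*

$$\sqrt{k_n}\Big(l_n\Delta_n+\frac{m_n}{l_n}+\frac1{m_n}\Big)\to0. \tag{3.3}$$

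*Then $\overline\alpha_n$ converges weakly in $(\mathcal B_\infty(0,\infty],d)$ to a tight centred Gaussian process $\mathbb B$ with $\mathbb E[\mathbb B(x)\mathbb B(y)]=U(x\vee y)$. Its paths are uniformly continuous on every $T_j$ with respect to $\rho(x,y)=\mathbb E[(\mathbb B(x)-\mathbb B(y))^2]^{1/2}$.*

**Proof.** Take $\Pi_n$ and $W$ from (b), and set $\mathbb B=W\circ U$. This process is centred Gaussian with the stated covariance. It is tight, being a continuous image of $W\in C[0,\infty)$. Its paths are uniformly $\rho$-continuous on $T_j$ because $W$ is uniformly continuous on $[0,U(1/j)]$.

Fix $T=T_j$. By Lemma 3.2, $p_n<1$ on $T$ for large $n$. Let $S_i$ be the jump times of $\Pi_n$, and let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,1]$. In the sense of finite dimensional distributions in $y\in T$,

$$k\,\overline U^Z_n(y)\overset d=\sum_{i=1}^N1_{\{\omega_i\le p_n(y)\}}\overset d=\sum_{i=1}^N1_{\{S_i\le S_{N+1}p_n(y)\}}=\Pi_n\big(S_{N+1}\,p_n(y)\big).$$

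The first equality holds because the blocks are i.i.d. and the nested events $\{\overline Z\ge y\}$ have the same probabilities as the nested events $\{\omega_1\le p_n(y)\}$. The second is (a). Consequently, $\overline\alpha_n$ has the same finite dimensional distributions on $T$ as

$$\beta_n=W_n\circ\tau_n+\sqrt k\,(\tau_n-U),\qquad\text{where}\quad\tau_n=\theta_n\,\frac{p_n}h,\quad\theta_n=\frac{hS_{N+1}}k.$$

The variable $S_{N+1}$ has mean and variance $N+1$, and $k<h(N+1)\le k+h$. Thus $k\,\mathbb E[(\theta_n-1)^2]\le h+2h^2/k\to0$. With Lemma 3.2 and (3.3), it follows that

$$\sqrt k\sup_T|\tau_n-U|\le\theta_n\sqrt k\sup_T\Big|\frac{p_n}h-U\Big|+\sqrt k\,|\theta_n-1|\,U(1/j)\xrightarrow{P}0.$$

In particular, $\tau_n$ maps $T$ into $I=[0,U(1/j)+1]$ with probability tending to one. On that event,

$$\sup_T|\beta_n-\mathbb B|\le\sup_I|W_n-W|+\sup_T|W\circ\tau_n-W\circ U|+\sqrt k\sup_T|\tau_n-U|.$$

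All three terms tend to zero in probability, the first by (b) and the second by uniform continuity of $W$ on $I$.

So $\beta_n$ satisfies both conditions in (c) on $T$, with limit $\mathbb B$, and they carry over to $\overline\alpha_n$. Indeed, $\overline\alpha_n$ is left-continuous and $U$ is continuous on $(0,\infty]$. The supremum in (c) for $\overline\alpha_n$ may therefore be restricted to rational $x,y$, and its law is then determined by the finite dimensional distributions. □

**Remark 3.4** Instead of (3.3), Vetter (2013) assumes

$$k_n=O(m_n^\gamma)\ \text{ for some }0<\gamma<1\qquad\text{and}\qquad\sqrt{k_n}\,(l_n\Delta_n+m_n/l_n)\to0. \tag{3.4}$$

The first part implies $\sqrt{k_n}/m_n\to0$, so Theorem 3.3 contains his Theorem 3.4.

It also covers more sampling schemes. Condition (3.4) entails $k_n\Delta_n^{\min\{a,\,2(b-a),\,2(1-b)\}}\to0$. This exponent never exceeds $1/2$, so (3.4) forces $n\Delta_n^{3/2}\to0$. For $a=1/3$ and $b=2/3$, condition (3.3) is just $n\Delta_n^{5/3}\to0$. The gain arises because the noise enters the Taylor expansion through its variance, which is $O(1/m_n)$, rather than through a bound on its size. □

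**Remark 3.5** The proof needs only one finite moment of the noise, of order $2r$ for an integer $r\ge2(1-b)/a$. A finite variance is thus enough for Vetter's choice $a=1/2$, $b=3/4$, and a finite fourth moment is enough for $a=1/3$, $b=2/3$. □

**Remark 3.6** The argument explains why the noise leaves no trace in the limit. The proof of Theorem 3.3 uses the data only through the fact that the blocks are i.i.d. with $p_n/h_n=U+o(k_n^{-1/2})$ uniformly on each $T_j$. The noise merely perturbs the clock $\tau_n$ by a negligible amount, and the Gaussian limit comes from the Poisson process alone. The time change does rely on the ordering of the real line, so it does not yield the bivariate results of Bücher and Vetter (2013). □
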